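# Nuclear Norm Minimization under Arbitrary Observation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matrix completion by nuclear norm minimization when the revealed positions are arbitrary. Existing mean squared error guarantees in this setting either add a constraint on the size of the entries or replace the nuclear norm by the max norm. Chatterjee (2020) asked whether the added constraint is needed for consistency, and expected that it is. We show that it is not, because the optimality conditions already force a fourth-moment bound on the factors of every solution. On every pattern, the worst-case error of the unmodified program over the unit max-norm ball is at most four times the square root of the minimax error, and the square root is sharp. The argument extends to noisy data and to an iterative thresholding algorithm, which answers a second question of Chatterjee. It also shows that the distribution-free sample complexity of the program on bounded $n\times n$ matrices of bounded rank is $n^{4/3}$, up to logarithmic factors. The previous upper bound was $n^{3/2}$.

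## 1 Introduction

Consider an $m\times n$ matrix of low rank, of which only some entries are revealed. The rows could be customers who choose which products to rate. They could also be regions whose untreated outcomes are hidden whenever a policy is in force. In either case the revealed positions are far from uniformly random, and they may depend on the matrix itself. The standard estimate is the matrix of least nuclear norm that agrees with the data [3]. Our goal is to determine how accurate this estimate is when nothing is assumed about the singular vectors or about how the positions were selected.

The difficulty is that a matrix of small nuclear norm can place very large values on a few hidden positions. Chatterjee [4] characterized the deterministic patterns that allow stable recovery. He proved that nuclear norm minimization succeeds on all of them once a known bound on the entries is added as a constraint. His Open Problem 3 asks whether the constraint can be dropped, and records his belief that it cannot. His Open Problem 4 asks for a faster algorithm with the same guarantee.

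We settle both problems. The main tool is an inequality that holds for every pattern: the rows of the factors of a nuclear norm minimizer have fourth moments controlled by the max norm of the true matrix (Lemma 2.1). It leads to the following results.

**A sharp bound for every pattern (Theorems 3.1 and 4.1).** The unmodified program satisfies the spectral error bound previously known for max-norm minimization. It is consistent over the max-norm ball on a sequence of patterns whenever any estimator is, including sparse patterns. Dropping the entrywise constraint costs at most a square root in the rate, and an explicit example attains this loss.

**Noise and early stopping (Theorem 3.3).** We extend the guarantee to penalized least squares and its approximate solutions. As a consequence, the Soft-Impute algorithm is consistent on all of Chatterjee's patterns. Its number of iterations, and the ranks of its iterates, may grow arbitrarily slowly with the dimension.

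**Distribution-free sample complexity (Theorems 3.5 and 4.2).** When positions are drawn from an arbitrary distribution, $O(n^{4/3}\log^2 n)$ samples suffice to predict a bounded matrix of bounded rank to any fixed accuracy. For a rank-two matrix and a suitable distribution, every minimizer fails with $cn^{4/3}$ samples.

### 1.1 Related literature

Exact recovery by nuclear norm minimization was established by Candès and Recht [3] for incoherent matrices and uniform sampling. Recent work obtains order-optimal sample sizes in that model [9, 22], and Chen et al. [5] analyze the noisy problem under incoherence. Kelner et al. [11] remove incoherence with a different algorithm, which recovers most rows and columns from random samples. Analyses of penalized least squares that assume only bounded entries usually impose that bound on the estimator as well [1, 12, 17]. All of these results use randomness in the pattern.

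For deterministic patterns, Bhojanapalli and Jain [2] and Burnwal and Vidyasagar [6] prove exact recovery on regular expanders, under conditions on the singular vectors that are stronger than standard incoherence. Heiman, Schechtman and Shraibman [10] avoid such conditions by minimizing the max norm. They bound the mean squared error by the squared max norm times the normalized second eigenvalue of the pattern. Lee and Shraibman [13] and Foucart et al. [8] give weighted error bounds for general patterns. Cheng and Ge [7] reweight a semi-random pattern to restore its spectral properties.

We take from [10, 13] the step of testing the pattern against the entrywise square of the error. In those papers the estimator has bounded max norm by construction. A nuclear norm minimizer need not, and our contribution is a weaker bound that it does satisfy and that is sufficient for this step.

Under non-uniform random sampling, Salakhutdinov and Srebro [18] gave an example in which nuclear norm regularization needs on the order of $n^{4/3}$ samples. Shamir and Shalev-Shwartz [19] proved that $O(n^{3/2})$ samples suffice for a nuclear norm ball of radius $O(n)$ and a bounded Lipschitz loss. The max-norm ball needs only $O(n)$ samples [21]. We show that $4/3$ is the correct exponent for the minimum nuclear norm interpolant.

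### 1.2 General notation

For a matrix $X$, we write $\|X\|$, $\|X\|_F$, $\|X\|_\star$ and $\|X\|_\infty$ for the spectral norm, Frobenius norm, nuclear norm and largest absolute entry. The entrywise product is $\circ$, and $J$ is the all-ones matrix. The Euclidean norm of a vector $a$ is $|a|$. The notation $\lesssim$ hides an absolute constant.

In a factorization $X=AB^\top$, the rows of $A$ and $B$ are $a_i$ and $b_j$. If $X=U\Sigma V^\top$ is a compact SVD, the *balanced factorization* is $A=U\Sigma^{1/2}$, $B=V\Sigma^{1/2}$. It satisfies $\|A\|_F^2=\|B\|_F^2=\|X\|_\star$ and attains the minimum in
$$\|X\|_\star=\min_{X=AB^\top}\tfrac12\left(\|A\|_F^2+\|B\|_F^2\right). \tag{1}$$
The max norm is $\gamma_2(X):=\min_{X=AB^\top}\max_{i,j}|a_i||b_j|$. It satisfies $\|X\|_\infty\le\gamma_2(X)\le\sqrt{\operatorname{rank}X}\,\|X\|_\infty$ [14].

## 2 Model and algorithms

Let $M\in\mathbb R^{m\times n}$ be unknown, and put $g:=\gamma_2(M)$. If $M$ has rank $r$ and entries bounded by $L$, then $g^2\le rL^2$. Let $\Omega\subseteq[m]\times[n]$ be the set of revealed positions, with indicator matrix $P$. We measure the error of an estimate $X$ by
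$$\operatorname{MSE}(X):=\frac{\|X-M\|_F^2}{mn}.$$
The algorithms below are not given $g$, $r$ or $L$.

### 2.1 Interpolating the revealed entries

Each position carries a closed interval $I_{ij}$ that contains $M_{ij}$, and we see the intervals at positions in $\Omega$. The estimator is any solution of
$$\hat M\in\operatorname*{argmin}\left\{\|X\|_\star:\ X_{ij}\in I_{ij}\text{ for all }(i,j)\in\Omega\right\}. \tag{2}$$
We call the observations *exact* if $I_{ij}=\{M_{ij}\}$. In that case (2) is the program of [3]. The intervals $[1,\infty)$ and $(-\infty,-1]$ give maximum-margin matrix factorization [20].

Our analysis uses a factorization norm that lies between the normalized nuclear norm and the max norm:
$$\|X\|_{(4)}:=\min_{X=AB^\top}\Big(\frac1m\sum_i|a_i|^4\Big)^{1/4}\Big(\frac1n\sum_j|b_j|^4\Big)^{1/4},
\qquad \frac{\|X\|_\star}{\sqrt{mn}}\le\|X\|_{(4)}\le\gamma_2(X).$$
Comparing objective values in (2) gives only $\|\hat M\|_\star/\sqrt{mn}\le g$. The optimality conditions give more.

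**Lemma 2.1 (Delocalization).** *For every $M$ and every $\Omega$, every solution of (2) satisfies $\|\hat M\|_{(4)}\le\gamma_2(M)$.*

For exact observations the reason is short. There is a subgradient $Y$ of the nuclear norm at $\hat M$ that is supported on $\Omega$. The balanced factors of $\hat M$ satisfy $|a_i|^2=\sum_jY_{ij}\hat M_{ij}$. This sum involves only revealed entries, so $\hat M$ can be replaced by $M$. The bound $\|Y\|\le1$ then controls $\sum_i|a_i|^4$. Appendix A gives the details.

### 2.2 Penalizing the nuclear norm

With noise, we see $O=M+E$ on $\Omega$ and consider the objective
$$F(X):=\tfrac12\|P\circ(X-O)\|_F^2+\tau\|X\|_\star,\qquad \tau>0.$$
Algorithm 1 is the Soft-Impute iteration of Mazumder, Hastie and Tibshirani [15] for minimizing $F$.

> **Algorithm 1: Soft-Impute**
>
> **Input:** revealed entries $P\circ O$, threshold $\tau$, number of iterations $s$.
>
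> Set $X_0\leftarrow0$. For $l=1,\dots,s$:
>
> **Step 1:** Fill in the hidden entries: $Z_l\leftarrow P\circ O+(J-P)\circ X_{l-1}$.
>
> **Step 2:** Obtain $X_l$ by replacing each singular value $\sigma$ of $Z_l$ with $\max(\sigma-\tau,0)$.
>
> **Output:** $X_s$.

We treat exact and approximate minimizers together. We say that $X$ is *stationary with perturbation $G$* if
$$G-P\circ(X-M)\in\tau\,\partial\|X\|_\star. \tag{3}$$
A minimizer of $F$ satisfies (3) with $G=P\circ E$. The iterates satisfy it with a slightly larger perturbation.

**Lemma 2.2.** *The output $X_s$ of Algorithm 1 satisfies (3) for some $G$ with $\|G\|\le\|P\circ E\|+\|P\circ O\|_F/\sqrt s$.*

## 3 Theoretical guarantees

We describe a pattern by two quantities. The first is
$$\omega(\Omega):=\max\left\{\frac{\|N\|_F^2}{mn}:\ P\circ N=0,\ \gamma_2(N)\le1\right\}.$$
For exact observations, the minimax MSE over $\{M:\gamma_2(M)\le1\}$ lies between $\omega(\Omega)$ and $4\omega(\Omega)$. The lower bound holds because $N$ and $-N$ produce the same data. The upper bound is achieved by any completion inside the ball.

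The second quantity is spectral. For $K\in(0,\infty]$, let
$$\lambda_K(\Omega):=\min\left\{\frac{\|W-J\|}{\sqrt{mn}}:\ W\text{ is supported on }\Omega,\ W_{ij}\le K\text{ for all }i,j\right\},$$
and write $\lambda(\Omega):=\lambda_\infty(\Omega)$. The weights $W$ appear only in the analysis. Neither $\omega$ nor $\lambda_K$ increases when more entries are revealed.

### 3.1 Exact observations

**Theorem 3.1.** *Suppose the observations are exact. For every $M$ and every $\Omega$, every solution of (2) satisfies*
$$\operatorname{MSE}(\hat M)\le4\,\gamma_2(M)^2\,\min\left\{\lambda(\Omega),\sqrt{\omega(\Omega)}\right\}.$$

The second bound shows that (2) is uniformly consistent over the max-norm ball along a sequence of patterns if and only if some estimator is.

The first bound is of the same order as the guarantee of [10] for max-norm minimization. For example, let $m=n$ and suppose $\Omega$ contains the edges of a $d$-regular bipartite Ramanujan graph. Taking $W$ to be $n/d$ times its biadjacency matrix gives $\lambda(\Omega)\le2/\sqrt d$. Hence
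$$\operatorname{MSE}(\hat M)\le\frac{8rL^2}{\sqrt d}$$
for all matrices of rank $r$ with entries bounded by $L$. The degree $d$ may be constant, and the remaining revealed positions may be chosen by an adversary.

We now turn to the setting of [4]. Consider patterns $P_k$ of size $m_k\times n_k$, with both dimensions tending to infinity. The sequence *admits stable recovery* if, for all $r,L,\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $M_k$ and $M_k'$ have rank at most $r$ and entries bounded by $L$,
$$\limsup_k\frac{\|P_k\circ(M_k-M_k')\|_F}{\sqrt{m_kn_k}}\le\delta
\quad\Longrightarrow\quad
\limsup_k\frac{\|M_k-M_k'\|_F}{\sqrt{m_kn_k}}\le\varepsilon.$$

**Corollary 3.2.** *Suppose $P_k$ admits stable recovery and $\sup_k\gamma_2(M_k)<\infty$. Then any solutions of (2) with exact observations satisfy $\operatorname{MSE}(\hat M_k)\to0$.*

Matrices with uniformly bounded ranks and entries meet this hypothesis. Thus Theorem 3 of [4] holds for the original Candès–Recht estimator, which resolves Open Problem 3 of that paper.

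### 3.2 Noise and early stopping

**Theorem 3.3.** *Suppose $X$ satisfies (3) and $\theta:=\|G\|/\tau\le1/2$. Fix any $K\in(0,\infty)$ and put $t:=K\tau/\sqrt{mn}$. Then*
$$\operatorname{MSE}(X)\le\tfrac32\,tg+\left(28\lambda_K(\Omega)+128\theta^2\right)g^2.$$
*If $M$ has rank at most $r$, then also*
$$\operatorname{MSE}(X)\le5rt^2+\left(56\lambda_K(\Omega)+256\theta^2\right)g^2.$$

The theorem is deterministic, so the pattern may depend on both the matrix and the noise. To interpret it, let $\|M\|_\infty\le L$ and suppose the noise level $\nu:=K\|P\circ E\|/\sqrt{mn}$ lies in $(0,L/4]$. If $\tau$ is chosen so that $t=\sqrt{\nu L}$, then every minimizer of $F$ has $\operatorname{MSE}\lesssim rL\,(\nu+L\lambda_K(\Omega))$.

**Corollary 3.4.** *Suppose $P_k$ admits stable recovery and $\sup_k\gamma_2(M_k)<\infty$. Let $\varepsilon_k>0$ tend to zero, and suppose*
$$\|P_k\circ E_k\|_F=O(\sqrt{m_kn_k}),\qquad\|P_k\circ E_k\|=o(\varepsilon_k\sqrt{m_kn_k}).$$
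*Run Algorithm 1 with $\tau=\varepsilon_k\sqrt{m_kn_k}$ and $s=\lceil\varepsilon_k^{-3}\rceil$. Then the MSE of the output tends to zero, and every iterate has rank $O(\varepsilon_k^{-4})$.*

Without noise, any sequence $\varepsilon_k\to0$ is allowed. The semidefinite program in [4] can therefore be replaced by truncated SVDs whose number and rank grow as slowly as we wish. This answers Open Problem 4 of [4].

### 3.3 Arbitrary sampling distributions

Now let $m=n\ge2$, and let $\Omega$ be the set of positions obtained from $S$ independent draws from an unknown distribution $\mathcal D$. The intervals $I_{ij}$ are fixed before the draws. Since $\mathcal D$ may ignore most of the matrix, we measure the error on a fresh draw:
$$R(X):=\mathbb E_{(i,j)\sim\mathcal D}\ \min\{1,\operatorname{dist}(X_{ij},I_{ij})\}.$$
For exact observations this is the truncated absolute error. For margin constraints it bounds the probability of predicting the wrong sign.

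**Theorem 3.5.** *For every $\mathcal D$ and every $M$, with probability at least $1-\delta$, every solution of (2) satisfies*
$$R(\hat M)\lesssim\frac{(gn)^{2/3}\log n+\sqrt{\log(1/\delta)}}{\sqrt S}.$$

For bounded $g$, a sample of size $O(n^{4/3}\log^2n)$ gives any fixed accuracy. Uniform convergence over a nuclear norm ball cannot give this result. The ball of radius $n$ contains every sign matrix supported on $\lfloor\sqrt n\rfloor$ rows, so it shatters about $n^{3/2}$ positions.

## 4 Lower bounds

Our first example shows that both bounds in Theorem 3.1 are attained up to a constant factor.

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$, and let $n/2$ and $\varepsilon^2n$ be positive integers. There are a pattern with $\lambda(\Omega)=\sqrt{\omega(\Omega)}=\varepsilon/\sqrt2$ and a rank-two matrix $M\in[0,1]^{n\times n}$ for which, with exact observations:*

*(a) every solution of (2) has $\operatorname{MSE}(\hat M)\ge\frac12\sqrt{\omega(\Omega)}$;*

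*(b) every completion with entries in $[-1,1]$ has MSE at most $\omega(\Omega)$.*

The entrywise constraint can therefore improve the rate, although it is not needed for consistency.

Our second example shows that the exponent in Theorem 3.5 is correct. It applies to every minimizer, so no rule for breaking ties avoids it.

**Theorem 4.2.** *There is a constant $c>0$ such that, for all large $n$, there are a rank-two matrix $M\in[0,1]^{n\times n}$ and a distribution $\mathcal D$ with the following property. If $4n\log n\le S\le cn^{4/3}$ and the observations are exact, then with probability $1-o(1)$ every solution of (2) has $R(\hat M)\ge3/16$.*

## 5 Discussion and Future Work

Nuclear norm minimization controls the fourth moments of the row lengths of its factors, although its objective involves only their second moments. This property gives consistency without an entrywise constraint. It also gives the exact worst-case loss relative to max-norm minimization: a square root in the error on fixed patterns, and a factor of about $n^{1/3}$ in the sample size under arbitrary distributions.

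Several questions remain. We have not shown that the dependence on the noise in Theorem 3.3 is optimal. Theorem 3.5 requires each observed interval to contain the true entry, and we do not know the corresponding exponent for penalized least squares with noise. Finally, our comparison with the minimax error concerns the max-norm ball. It does not characterize the sparse patterns on which (2) is consistent for the smaller class of bounded-rank matrices.

## Appendix A. Proof of Lemma 2.1

We prove a more general inequality, which is also used for Theorem 3.3. Recall that if $X=U\Sigma V^\top$ is a compact SVD, then
$$\partial\|X\|_\star=\{UV^\top+Z:\ U^\top Z=0,\ ZV=0,\ \|Z\|\le1\}.$$
Every element of this set has spectral norm at most one.

**Lemma A.1.** *Let $X=AB^\top$ be a balanced factorization and let $Y\in\partial\|X\|_\star$. Suppose a matrix $\Xi$ satisfies*
$$(Y_{ij}-\Xi_{ij})(X_{ij}-M_{ij})\le0\quad\text{for all }i,j. \tag{4}$$
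*Then there are numbers $z_i\ge0$ such that*
$$|a_i|^2\le z_i+|(\Xi B)_i|\,|a_i|\quad\text{for all }i,\qquad\sum_iz_i^2\le(1+\|\Xi\|)^2g^2n.$$
*The same holds for the vectors $b_j$, with $\Xi^\top A$ in place of $\Xi B$ and $m$ in place of $n$.*

*Proof.* Write $M=A^*B^{*\top}$, where all rows of $A^*$ and $B^*$ have squared length at most $g$. The formula for the subdifferential gives $YX^\top=U\Sigma U^\top=AA^\top$. Taking the $i$-th diagonal entry and applying (4),
$$
\begin{aligned}
|a_i|^2=\sum_jY_{ij}X_{ij}
&\le\sum_j(Y_{ij}-\Xi_{ij})M_{ij}+\sum_j\Xi_{ij}X_{ij}\\
&=\big\langle a_i^*,((Y-\Xi)B^*)_i\big\rangle+\big\langle a_i,(\Xi B)_i\big\rangle.
\end{aligned}
$$
Set $z_i:=\sqrt g\,|((Y-\Xi)B^*)_i|$. The first claim follows from Cauchy–Schwarz. For the second,
$$\sum_iz_i^2=g\|(Y-\Xi)B^*\|_F^2\le g(1+\|\Xi\|)^2\|B^*\|_F^2\le(1+\|\Xi\|)^2g^2n.$$
Transposing gives the statement for the columns. ∎

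*Proof of Lemma 2.1.* The nuclear norm is finite and convex. Optimality in (2) therefore gives $Y\in\partial\|\hat M\|_\star$ with $\langle Y,X-\hat M\rangle\ge0$ for every feasible $X$.

Changing a single entry $\hat M_{ij}$ to $M_{ij}$ preserves feasibility. Hence $Y_{ij}(\hat M_{ij}-M_{ij})\le0$ for all $i,j$, which is (4) with $\Xi=0$. By Lemma A.1,
$$\sum_i|a_i|^4\le g^2n,\qquad\sum_j|b_j|^4\le g^2m.$$
It follows that $\|\hat M\|_{(4)}\le(g^2n/m)^{1/4}(g^2m/n)^{1/4}=g$. ∎

## Appendix B. Proofs for exact observations

We first record that $\|\cdot\|_{(4)}$ satisfies the triangle inequality. After rescaling the two factors, an optimal factorization of $X$ satisfies
$$\Big(\frac1m\sum_i|a_i|^4\Big)^{1/2}=\Big(\frac1n\sum_j|b_j|^4\Big)^{1/2}=\|X\|_{(4)}. \tag{5}$$
Concatenating such factorizations of $X$ and $X'$ gives a factorization of $X+X'$ in which the squared row lengths add. Minkowski's inequality in $\ell_2$ then gives $\|X+X'\|_{(4)}\le\|X\|_{(4)}+\|X'\|_{(4)}$.

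**Lemma B.1.** *For any two $m\times n$ matrices $\Delta$ and $W$,*
$$\|\Delta\|_F^2\le\langle W,\Delta\circ\Delta\rangle+\|W-J\|\,\sqrt{mn}\,\|\Delta\|_{(4)}^2.$$

*Proof.* Take an optimal factorization $\Delta_{ij}=\langle a_i,b_j\rangle$. Then $\Delta_{ij}^2=\langle a_i\otimes a_i,b_j\otimes b_j\rangle$, so
$$\|\Delta\circ\Delta\|_\star\le\Big(\sum_i|a_i|^4\Big)^{1/2}\Big(\sum_j|b_j|^4\Big)^{1/2}=\sqrt{mn}\,\|\Delta\|_{(4)}^2.$$
Now write $\|\Delta\|_F^2=\langle W,\Delta\circ\Delta\rangle+\langle J-W,\Delta\circ\Delta\rangle$, and bound the last term by duality of the spectral and nuclear norms. ∎

### B.1 Proof of Theorem 3.1

Let $\Delta:=\hat M-M$. Then $P\circ\Delta=0$, and Lemma 2.1 gives $\|\Delta\|_{(4)}\le2g$.

**The spectral bound.** If $W$ is supported on $\Omega$, then $\langle W,\Delta\circ\Delta\rangle=0$. Lemma B.1 gives $\operatorname{MSE}(\hat M)\le4g^2\lambda(\Omega)$.

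**The minimax bound.** Take an optimal factorization $\Delta_{ij}=\langle a_i,b_j\rangle$. Define $N_{ij}:=\Delta_{ij}/(|a_i||b_j|)$, with $N_{ij}=0$ when the denominator vanishes. Then $\gamma_2(N)\le1$ and $P\circ N=0$. Since $|N_{ij}|\le1$,
$$\frac1{mn}\sum_{i,j}N_{ij}^4\le\frac1{mn}\sum_{i,j}N_{ij}^2\le\omega(\Omega).$$
By Cauchy–Schwarz,
$$\operatorname{MSE}(\hat M)=\frac1{mn}\sum_{i,j}|a_i|^2|b_j|^2N_{ij}^2\le\|\Delta\|_{(4)}^2\sqrt{\omega(\Omega)}\le4g^2\sqrt{\omega(\Omega)}.\qquad∎$$

### B.2 Proof of Corollary 3.2

We use Chatterjee's characterization of stable patterns. Define
$$\|Z\|_\square:=\frac1{mn}\max\left\{|x^\top Zy|:\ x\in[-1,1]^m,\ y\in[-1,1]^n\right\}.$$
For a measurable function $w:[0,1]^2\to[0,1]$, let $w_k$ be the matrix of its averages over the cells of the regular $m_k\times n_k$ grid. We say that $P_k$ *converges to $w$* if $\|P_k-w_k\|_\square\to0$ after suitable permutations of the rows and columns of each $P_k$.

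**Theorem B.2 (Theorems 1 and 2 of [4]).** *Every sequence of patterns with dimensions tending to infinity has a subsequence that converges to some $w$. A sequence that converges to $w$ admits stable recovery if and only if $w>0$ almost everywhere.*

Since $\lambda\le\lambda_K$ for every $K$, Corollary 3.2 follows from Theorem 3.1 and the next lemma.

**Lemma B.3.** *If $P_k$ admits stable recovery and $K_k\to\infty$, then $\lambda_{K_k}(\Omega_k)\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Subsequences of a stable sequence are stable, as one sees by taking $M_k=M'_k=0$ at the omitted indices. By Theorem B.2, we may therefore assume that $Z_k:=P_k-w_k$ satisfies $\|Z_k\|_\square\to0$, where $w>0$ almost everywhere.

For any $Z$ with entries in $[-1,1]$,
$$\|Z\|^4\le\operatorname{tr}(ZZ^\top ZZ^\top)=\sum_{i',j'}Z_{i'j'}\sum_{i,j}Z_{ij'}Z_{ij}Z_{i'j}\le(mn)^2\|Z\|_\square.$$
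Hence $\|Z_k\|=o(\sqrt{m_kn_k})$.

Fix $\varepsilon>0$. By dominated convergence, $w\min(K,1/w)\to1$ in $L^2$ as $K\to\infty$. Step functions are dense in $L^2$, so there is a nonnegative function $f$, constant on the cells of some regular $q\times q$ grid, with $\|fw-1\|_{L^2}\le\varepsilon$.

Let $f_k$ be the matrix with entries $f(i/m_k,j/n_k)$, and set $W_k:=f_k\circ P_k$. This matrix is supported on $\Omega_k$, and its entries are at most $K_k$ for large $k$. The matrix $f_k$ is constant on each of at most $q^2$ rectangles, so
$$\|W_k-J\|\le q^2(\max f)\|Z_k\|+\|f_k\circ w_k-J\|_F.$$
Viewed as step functions, $f_k$ and $w_k$ are uniformly bounded and converge in $L^2$ to $f$ and $w$. Dividing by $\sqrt{m_kn_k}$ gives $\limsup_k\lambda_{K_k}(\Omega_k)\le\varepsilon$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

## Appendix C. Proofs for noise and early stopping

### C.1 Proof of Theorem 3.3

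Put $\Delta:=X-M$, $\Xi:=G/\tau$ and $Y:=\Xi-(P\circ\Delta)/\tau$. By (3), we have $Y\in\partial\|X\|_\star$. Condition (4) holds because $(Y_{ij}-\Xi_{ij})\Delta_{ij}=-P_{ij}\Delta_{ij}^2/\tau$.

**Bounding the error on $\Omega$.** We have $\langle Y,X\rangle=\|X\|_\star$, $\langle Y,M\rangle\le\|M\|_\star$ and $\|\Xi\|\le1/2$. Therefore
$$\frac{\|P\circ\Delta\|_F^2}{\tau}=\langle\Xi-Y,\Delta\rangle\le\tfrac12\|\Delta\|_\star+\|M\|_\star-\|X\|_\star. \tag{6}$$
The right side is at most $\frac32\|M\|_\star-\frac12\|X\|_\star$. Since $\|M\|_\star\le g\sqrt{mn}$, we obtain
$$\|X\|_\star\le3g\sqrt{mn},\qquad\frac{K\|P\circ\Delta\|_F^2}{mn}\le\tfrac32\,tg. \tag{7}$$

**Extending to the hidden entries.** We use the following version of Lemma 2.1, which is proved below.

**Claim C.1.** *There are sets of rows and columns such that, writing $Z^\circ$ for a matrix $Z$ with those rows and columns set to zero,*
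$$\|\Delta^\circ\|_{(4)}^2\le28g^2,\qquad\|\Delta-\Delta^\circ\|_F^2\le128\,\theta^2g^2mn.$$

Let $W$ attain $\lambda_K(\Omega)$. Then $\langle W,\Delta^\circ\circ\Delta^\circ\rangle\le K\|P\circ\Delta\|_F^2$. The matrices $\Delta^\circ$ and $\Delta-\Delta^\circ$ have disjoint supports. Applying Lemma B.1 to $\Delta^\circ$ gives
$$\operatorname{MSE}(X)\le\frac{K\|P\circ\Delta\|_F^2}{mn}+\left(28\lambda_K(\Omega)+128\theta^2\right)g^2. \tag{8}$$
Together with (7), this proves the first bound.

**Using the rank.** Suppose $M$ has rank at most $r$, with singular vectors $U_M$ and $V_M$. Let
$$\Delta'':=(I-U_MU_M^\top)\Delta(I-V_MV_M^\top),\qquad\Delta':=\Delta-\Delta''.$$
Then $\Delta'$ has rank at most $2r$ and $\|\Delta'\|_F\le\|\Delta\|_F$. Moreover,
$$\|X\|_\star\ge\|M+\Delta''\|_\star-\|\Delta'\|_\star=\|M\|_\star+\|\Delta''\|_\star-\|\Delta'\|_\star.$$
The right side of (6) is thus at most $\frac32\|\Delta'\|_\star\le\frac32\sqrt{2r}\,\|\Delta\|_F$. Consequently,
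$$\frac{K\|P\circ\Delta\|_F^2}{mn}\le\tfrac32\,t\sqrt{2r\operatorname{MSE}(X)}\le\tfrac12\operatorname{MSE}(X)+\tfrac94rt^2.$$
Substituting into (8) and rearranging proves the second bound. ∎

*Proof of Claim C.1.* If $X=0$, take both sets to be empty. Otherwise, let $X=AB^\top$ be balanced. Remove row $i$ if
$$|a_i|^2>\|X\|_\star/m\qquad\text{and}\qquad|a_i|<2|(\Xi B)_i|.$$
Remove columns by the transposed rule.

By Lemma A.1, each retained row satisfies $|a_i|^2\le\|X\|_\star/m$ or $|a_i|^2\le2z_i$. Using (7) and $\theta\le1/2$,
$$\sum_{i\text{ retained}}|a_i|^4\le\frac{\|X\|_\star^2}{m}+4\sum_iz_i^2\le18g^2n.$$
The corresponding sum over retained columns is at most $18g^2m$. Hence $\|X^\circ\|_{(4)}\le\sqrt{18}\,g$. Also $\|M^\circ\|_{(4)}\le g$. The first inequality follows because $(1+\sqrt{18})^2<28$.

The removed rows satisfy
$$\sum_{i\text{ removed}}|a_i|^2\le4\|\Xi B\|_F^2\le4\theta^2\|X\|_\star.$$
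Each contributes more than $\|X\|_\star/m$ to this sum, so there are at most $4\theta^2m$ of them. The analogous statements hold for the columns. Using $X_{ij}^2\le|a_i|^2|b_j|^2$ and $|M_{ij}|\le g$, we get
$$\|X-X^\circ\|_F^2\le8\theta^2\|X\|_\star^2\le72\,\theta^2g^2mn,\qquad\|M-M^\circ\|_F^2\le8\,\theta^2g^2mn.$$
The second inequality follows because $(\sqrt{72}+\sqrt8)^2=128$. ∎

### C.2 Proof of Lemma 2.2

This is the standard descent argument for proximal iterations. Singular value thresholding is the proximal map of $\tau\|\cdot\|_\star$ [15], so $Z_s-X_s\in\tau\,\partial\|X_s\|_\star$. Expanding $Z_s$ shows that (3) holds with
$$G=P\circ E+(J-P)\circ(X_{s-1}-X_s).$$

It remains to bound the last step. The iterate $X_l$ minimizes the function
$$X\mapsto F(X)+\tfrac12\|(J-P)\circ(X-X_{l-1})\|_F^2=\tfrac12\|X-Z_l\|_F^2+\tau\|X\|_\star.$$
This function is 1-strongly convex, is at least $F$ everywhere, and equals $F$ at $X_{l-1}$. Hence
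$$F(X_{l-1})-F(X_l)\ge\tfrac12\|X_l-X_{l-1}\|_F^2. \tag{9}$$
Both steps of Algorithm 1 are nonexpansive in the Frobenius norm, so $\|X_l-X_{l-1}\|_F$ is nonincreasing in $l$. Summing (9) gives
$$s\|X_s-X_{s-1}\|_F^2\le2F(0)=\|P\circ O\|_F^2.\qquad∎$$

### C.3 Proof of Corollary 3.4

We drop the index $k$. The hypotheses give $\|P\circ O\|_F=O(\sqrt{mn})$. By Lemma 2.2, the output satisfies (3) with $\theta\le o(1)+O(\sqrt\varepsilon)$, which tends to zero. Apply Theorem 3.3 with $K=\varepsilon^{-1/2}$. Then $t=\sqrt\varepsilon\to0$, and $\lambda_K(\Omega)\to0$ by Lemma B.3. So the MSE tends to zero.

By (9), every iterate satisfies $\|X_l\|_F\le\|X_l\|_\star\le F(0)/\tau=O(\sqrt{mn}/\varepsilon)$. Thus $\|Z_l\|_F=O(\sqrt{mn}/\varepsilon)$. The number of singular values of $Z_l$ above $\tau$ is at most $\|Z_l\|_F^2/\tau^2=O(\varepsilon^{-4})$. ∎

## Appendix D. Proof of Theorem 3.5

If $g=0$, then $\hat M=M=0$, so assume $g>0$. We first show that a matrix with bounded $\|\cdot\|_{(4)}$ has moderate max norm once a small set of entries is removed.

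**Lemma D.1.** *Let $X\in\mathbb R^{n\times n}$ satisfy $\|X\|_{(4)}\le g$. There is a set $H$ of at most $17(gn)^{4/3}$ positions such that the matrix $\tilde X$ obtained by setting $X$ to zero on $H$ satisfies*
$$\gamma_2(\tilde X)\le\rho:=(2+\log n)\,g^{2/3}n^{1/6}.$$

*Proof.* By (5), we can write $X_{ij}=\langle a_i,b_j\rangle$ with $\sum_i|a_i|^4\le g^2n$ and $\sum_j|b_j|^4\le g^2n$.

Let $\alpha_i$ be the smallest number of the form $2^l\sqrt g$, with $l\ge0$ an integer, that is at least $|a_i|$. Then $\alpha_i^4\le g^2+16|a_i|^4$, so $\sum_i\alpha_i^4\le17g^2n$. Since $|a_i|\le n^{1/4}\sqrt g$, the numbers $\alpha_i$ take at most $2+\log n$ distinct values.

Put $u:=g^{2/3}n^{1/6}$ and $H:=\{(i,j):\alpha_i|b_j|>u\}$. By Markov's inequality,
$$|H|\le17g^4n^2/u^4=17(gn)^{4/3}.$$
The complement of $H$ is the disjoint union, over the values $\alpha$, of the rectangles
$$\{i:\alpha_i=\alpha\}\times\{j:|b_j|\le u/\alpha\}.$$
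The restriction of $X$ to each rectangle has max norm at most $u$. The triangle inequality completes the proof. ∎

For a class $\mathcal F$ of functions on positions, define the Rademacher complexity
$$\mathfrak R(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\frac1S\sum_{l=1}^S\xi_lf(i_l,j_l),$$
where the $(i_l,j_l)$ are the sampled positions and the $\xi_l$ are independent uniform signs. We use three standard facts [16].

1. If $\mathcal F$ takes values in $[0,1]$, then with probability at least $1-\delta$, the mean of every $f\in\mathcal F$ exceeds its sample mean by at most $2\mathfrak R(\mathcal F)+\sqrt{\log(1/\delta)/(2S)}$.
2. If $\mathcal F$ lies in the convex hull of $Q$ functions with values in $[-1,1]$, then $\mathfrak R(\mathcal F)\le\sqrt{2\log(Q)/S}$.
3. Composing with 1-Lipschitz maps, which may depend on the position, does not increase $\mathfrak R$.

Let $f_X(i,j):=\min\{1,\operatorname{dist}(X_{ij},I_{ij})\}$ and $\mathcal F:=\{f_X:\|X\|_{(4)}\le g\}$. By Lemma D.1, each member of $\mathcal F$ can be written as $f_{\tilde X}+(f_X-f_{\tilde X})$. We bound the complexity of the two terms separately.

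**The max-norm term.** By Grothendieck's inequality, a matrix of max norm at most $\rho$ lies in $2\rho$ times the convex hull of the matrices $xy^\top$ with $x,y\in\{\pm1\}^n$; see [21]. There are at most $4^n$ such matrices. By facts 2 and 3, the functions $f_{\tilde X}$ have complexity at most $2\rho\sqrt{2n\log(4)/S}$.

**The sparse term.** The function $f_X-f_{\tilde X}$ takes values in $[-1,1]$ and is supported on at most $h:=17(gn)^{4/3}$ positions. Such functions lie in the convex hull of the $\{0,\pm1\}$-valued functions with support size at most $h$. There are at most $(2n^2+1)^h$ of these. By fact 2, this term has complexity at most $\sqrt{2h\log(2n^2+1)/S}$.

Adding the two bounds gives $\mathfrak R(\mathcal F)\lesssim(gn)^{2/3}\log n/\sqrt S$. By Lemma 2.1, every solution of (2) has $f_{\hat M}\in\mathcal F$, and the sample mean of $f_{\hat M}$ is zero. Fact 1 completes the proof. ∎

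## Appendix E. Proofs of the lower bounds

### E.1 Proof of Theorem 4.1

Split the rows into groups of sizes $(1-\varepsilon^2)n$ and $\varepsilon^2n$, and split the columns into two halves. Let $M$ be constant on the four resulting blocks, with values
$$\begin{pmatrix}\sqrt\varepsilon&1\\1&0\end{pmatrix}.$$
Reveal everything except the lower right block.

The hidden block contains a fraction $\varepsilon^2/2$ of the positions, and its indicator has max norm one. Hence $\omega(\Omega)=\varepsilon^2/2$. Part (b) follows because $M$ is zero on this block.

For any $W$ supported on $\Omega$, the matrix $J-W$ equals one on the hidden block, so $\|J-W\|\ge\varepsilon n/\sqrt2$. Equality holds for $W=P$. Hence $\lambda(\Omega)=\varepsilon/\sqrt2$.

For part (a), let $\hat M$ be a minimizer and let $x$ be its average on the hidden block. Average $\hat M$ over all permutations of rows and columns within the groups. By convexity, the result is also a minimizer, and it equals $x$ throughout the hidden block. With $p:=\sqrt{1-\varepsilon^2}$, its nuclear norm is
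$$\frac n{\sqrt2}\left\|\begin{pmatrix}p\sqrt\varepsilon&p\\\varepsilon&\varepsilon x\end{pmatrix}\right\|_\star.$$
Every $2\times2$ matrix satisfies $\|Z\|_\star^2=\|Z\|_F^2+2|\det Z|$. So $x$ minimizes the strictly convex function
$$\varepsilon^2x^2+2p\varepsilon\,|\sqrt\varepsilon\,x-1|.$$
For $x<1/\sqrt\varepsilon$, the derivative is $2\varepsilon^2x-2p\varepsilon^{3/2}$. It vanishes at $x=p/\sqrt\varepsilon$, which lies in this range and is therefore the unique minimizer. By Jensen's inequality,
$$\operatorname{MSE}(\hat M)\ge\frac{\varepsilon^2}2\cdot\frac{p^2}\varepsilon\ge\frac{3\varepsilon}8\ge\frac12\sqrt{\omega(\Omega)}.\qquad∎$$

### E.2 Proof of Theorem 4.2

The construction forces the factor vectors of about $n^{1/3}$ rows to be long and mutually orthogonal. A column can then fit its sampled entries in these rows at no additional cost, but it cannot fit most of its other entries there.

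**The matrix.** Let $k:=\lfloor(n/33)^{1/3}\rfloor$. For each $i\in[16k]$, designate two rows $h_i$ and $p_i$, a column $q_i$, and a set $C_i$ of $k^2$ columns. Designate a further set $T$ of $k^3$ columns, and a row $l_j$ for each $j\in T$. All of these can be chosen distinct because $33k^3\le n$. Define $M$ by the table below, with zeros in all other rows and columns.

| | columns in $\bigcup_iC_i$ | columns $q_i$ | columns in $T$ |
|---|---|---|---|
| all rows $h_i$ | $1$ | $0$ | $1$ |
| all rows $p_i$ and $l_j$ | $k^{-1/2}$ | $1$ | $1$ |

This matrix has rank two and entries in $[0,1]$.

**The distribution.** Call the following positions *structural*:

- (a) $(h_i,j)$ for each $i$ and each $j\in C_i$;
- (b) $(p_i,q_i)$ for each $i$;
- (c) $(l_j,j)$ for each $j\in T$;
- (d) $(p_i,j)$ for each $i$ and one fixed $j\in C_i$;
- (e) $(h_i,q_{i'})$ for all $i\ne i'$.

For large $n$, there are at most $n$ structural positions. Let $\mathcal D$ put half of its mass uniformly on them. Let it put the other half uniformly on the *test block* $\{h_1,\dots,h_{16k}\}\times T$.

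Choose $c$ so that $cn^{4/3}\le k^4$ for large $n$. Since $S\ge4n\log n$, all structural positions are sampled with probability at least $1-1/n$.

For each $j\in T$, the number of draws in column $j$ of the test block is binomial with mean at most $k/2$. By the Chernoff bound, it exceeds $k$ with probability at most $e^{-k/6}$.

Thus, with probability at least $1-1/n-k^3e^{-k/6}$, every structural position is revealed and each column of the test block has at most $k$ revealed entries. We work on this event.

**A lower bound on the objective.** Let $X=AB^\top$ be feasible. The constraints (a) say that $\langle a_{h_i},b_j\rangle=1$ for $j\in C_i$. Hence
$$\frac12\Big(|a_{h_i}|^2+\sum_{j\in C_i}|b_j|^2\Big)\ge\frac12\Big(|a_{h_i}|^2+\frac{k^2}{|a_{h_i}|^2}\Big)\ge k.$$
Equality holds only if $|a_{h_i}|^2=k$ and $b_j=a_{h_i}/k$ for all $j\in C_i$.

Each constraint in (b) or (c) has the form $\langle a,b\rangle=1$. It gives $\frac12(|a|^2+|b|^2)\ge1$, with equality only if $a=b$ is a unit vector.

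These groups of constraints involve disjoint rows and columns. By (1),
$$\|X\|_\star\ge16k^2+16k+k^3. \tag{10}$$

**Attaining the lower bound.** Let $e_0,e_1,\dots,e_{16k}$ be orthonormal. Set
$$a_{h_i}=\sqrt k\,e_i,\qquad a_{p_i}=b_{q_i}=e_i,\qquad b_j=e_i/\sqrt k\quad\text{for }j\in C_i.$$
For $j\in T$, let $D_j:=\{i:(h_i,j)\in\Omega\}$. Since $|D_j|\le k$, we may set
$$a_{l_j}=b_j=\frac1{\sqrt k}\sum_{i\in D_j}e_i+\sqrt{1-\frac{|D_j|}k}\;e_0.$$
Set all other vectors to zero. This factorization matches every revealed entry, and its cost in (1) equals the right side of (10).

**The form of every minimizer.** It follows that the balanced factorization of any minimizer $\hat M$ attains equality in each of the inequalities leading to (10). In particular, $|a_{h_i}|^2=k$, the vector $a_{p_i}=b_{q_i}$ has unit length, and $b_j$ has unit length for $j\in T$.

Constraint (d) now reads $\langle a_{p_i},a_{h_i}/k\rangle=k^{-1/2}$. This is the equality case of Cauchy–Schwarz, so $b_{q_i}=a_{p_i}=a_{h_i}/\sqrt k$. Constraint (e) then says that the vectors $a_{h_i}$ are mutually orthogonal. By Bessel's inequality, for each $j\in T$,
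$$\sum_{i=1}^{16k}\hat M_{h_ij}^2=\sum_{i=1}^{16k}\langle a_{h_i},b_j\rangle^2\le k.$$
At most $4k$ of these $16k$ entries can exceed $1/2$, whereas the true entries all equal one. So $\hat M$ has error at least $1/2$ on at least three quarters of the test block. The test block has mass $1/2$, and therefore
$$R(\hat M)\ge\frac12\cdot\frac34\cdot\frac12=\frac3{16}.\qquad∎$$
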